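\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf A Short Proof of Bellman's Equation for\\ Finite Control Problems With Markov Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the Bellman equation of Chow and Pavone for minimizing an expected cost under a time-consistent Markov risk constraint. The setting is theirs: finitely many states, controls and stages, and deterministic history-dependent policies. The original proof establishes two inequalities, each in two cases, and assumes that the Bellman operator has a minimizer. We show instead that both sides of the equation are the value of one minimization problem, from which either the next thresholds or the continuation policy has been eliminated. The argument needs only monotonicity of the one-step risk measures, covers infeasible thresholds at no extra cost, and proves that the minimizer exists. It applies to every real threshold once a convention of the original paper about very large thresholds is corrected; we show that this correction is necessary. We close with optimal policies, computation, and a two-state example.
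\end{abstract}

\section{Introduction}
A controller often has to keep one cost low while holding another below a limit, as when throughput is traded against delay, or return against financial exposure \cite{Altman}. If the second cost is to be judged in a risk-averse way, and consistently over time, a natural model is a composition of one-step Markov risk measures \cite{Rus}. Chow and Pavone \cite[Theorem IV.1]{CP} showed that the resulting problem obeys a Bellman equation in which the risk threshold is a state and the thresholds for the next stage are controls.

This use of thresholds comes from the risk-neutral theory of Chen and Blankenship \cite{CB} and Chen and Feinberg \cite{CF}. The proof in \cite{CP}, modeled on \cite{CB}, obtains one inequality by truncating an optimal policy and the other by extending one. The theorem is restated in \cite{CP2} with unbounded threshold intervals and without the attainment hypothesis, with a reference to \cite{CP}. Related recursions have been reached by other routes. For expectation constraints, Carpentier, Chancelier and De Lara \cite{CCD} prove equivalence, over the whole horizon, with a problem having martingale-type constraints, and then apply dynamic programming to that problem. For monotone recursive criteria, McMahan \cite{McM} exchanges objective and constraint and reduces the result to an augmented decision process. Set-valued recursions are given by Kov\'a\v{c}ov\'a and Rudloff \cite{KR} for mean-risk portfolios, and by Feinstein et al.\ \cite{FKNR} for several expected costs.

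Our goal is to derive the equation of \cite{CP} directly, with no pair of inequalities, no whole-horizon reformulation, and no set-valued recursion. We work throughout with finite state and control spaces, a finite horizon, and deterministic history-dependent policies. The paper makes three contributions. First, we identify both sides of the equation with a single minimization over a control, a continuation policy, and a threshold function. Second, the same few lines remove the attainment hypothesis and replace coherence by monotonicity. Third, we locate a range of thresholds on which the statement in \cite{CP}, read literally, fails because of a convention, and we prove the intended statement there as well.

The tools are old. Adding a variable and minimizing in either order is a textbook device \cite[Section 4.1.3]{BV}, and the role of monotonicity in dynamic programming is classical \cite{Den}. Taking the risk of the continuation as the next threshold, and concatenating policies, are both steps of \cite{CP}. What we add is the arrangement that makes the rest of that proof unnecessary.

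Section \ref{sec:prelim} sets up notation, and Section \ref{sec:ps} states the problem. Section \ref{sec:dp} contains the theorem and its proof. Section \ref{sec:dis} treats optimal policies, computation, and an example, and Section \ref{sec:conc} concludes. No outside result is used in the proofs.

\section{Preliminaries}\label{sec:prelim}
We recall the model of \cite{CP}. Inequalities between functions are pointwise, and numbers are identified with constant functions.

\subsection{Markov Decision Processes}
Let $S$ and $U$ be finite sets of states and controls, and let $N\ge1$ be the horizon. In state $x$ a control $u$ is chosen from a nonempty set $U(x)\subseteq U$, and the next state is $y$ with probability $Q(y|x,u)$.

Policies are deterministic and may depend on the whole history. Under such a policy the past controls are determined by the past states, so they need not be recorded. A policy starting at stage $k$ is therefore a table that assigns a control in $U(x_j)$ to each sequence of states $(x_k,\dots,x_j)$ with $k\le j<N$. Let $\Pi_k$ be the finite set of these tables; $\Pi_N$ contains only the empty table. Let $\Pi_k(x)$ be the set of their restrictions to sequences with $x_k=x$. Sorting the sequences by their first state, and then deleting that state, gives
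\begin{align}
\Pi_k&=\prod_{x\in S}\Pi_k(x), && k\le N,\label{eq:prod}\\
\Pi_k(x)&=U(x)\times\Pi_{k+1}, && k<N.\label{eq:split}
\end{align}
A process started at $x$ consults only the factor $\Pi_k(x)$.

\subsection{Time-Consistent Dynamic Risk Measures}
Following \cite{Rus,CP}, the risk of an adapted cost sequence is defined by $\rho_{N,N}(Z_N)=Z_N$ and
\begin{multline}\label{eq:nest}
\rho_{k,N}(Z_k,\dots,Z_N)\\
=Z_k+\rho_k\bigl(\rho_{k+1,N}(Z_{k+1},\dots,Z_N)\bigr).
\end{multline}
The one-step measures $\rho_k$ are Markov, in the following sense. Once the history up to stage $k$ is fixed, a quantity known at stage $k+1$ is a function $v\in\reals^S$ of the next state, and its risk is a real number of the form
\begin{equation}\label{eq:markov}
\rho_k(v(x_{k+1}))=\sigma_k\bigl(v,x_k,Q(\cdot|x_k,u_k)\bigr).
\end{equation}
We call $\sigma_k$ \emph{monotone} if it is nondecreasing in $v$. In \cite{CP} it is assumed \emph{coherent}, that is, monotone, convex, translation invariant, and positively homogeneous.

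\section{Problem Statement}\label{sec:ps}
Let $c,d:S\times U\to\reals$ be stage costs. For $\pi\in\Pi_k$, the cost and the risk of the process started at $x_k=x$ are
\begin{align*}
J_k^\pi(x)&:=\mathbb{E}\Bigl[\,\sum_{j=k}^{N-1}c(x_j,u_j)\Bigr],\\
R_k^\pi(x)&:=\rho_{k,N}\bigl(d(x_k,u_k),\dots,d(x_{N-1},u_{N-1}),0\bigr).
\end{align*}
We regard $J_k^\pi$ and $R_k^\pi$ as vectors in $\reals^S$. The subscript is the starting stage, and both vectors vanish when $k=N$.
\begin{quote}
{\bf Optimization problem $\mathcal{OPT}$} --- For given $x_0\in S$ and $r_0\in\reals$, minimize $J_0^\pi(x_0)$ over all $\pi\in\Pi_0$ with $R_0^\pi(x_0)\le r_0$.
\end{quote}
Every infeasible problem in this paper is assigned the same value $\overline C$. This is a large constant in \cite{CP} and $+\infty$ in \cite{CP2}; its size plays no role here.

\section{Dynamic Programming From a Single Minimization}\label{sec:dp}
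We define the value functions and the Bellman operator, and then prove the equation that links them.

\subsection{Value functions}
For $0\le k\le N$, $x\in S$ and $r\in\reals$, the \emph{tail subproblem} $(k,x,r)$ and its value are given by
\begin{equation}\label{eq:V}
V_k(x,r):=\min\{J_k^\pi(x):\pi\in\Pi_k,\ R_k^\pi(x)\le r\}.
\end{equation}
It is feasible exactly when $r$ is at least
\[
\underline R_k(x):=\min_{\pi\in\Pi_k}R_k^\pi(x).
\]
Fix any constants $\overline R_k\in\reals\cup\{+\infty\}$ such that
\begin{equation}\label{eq:cap}
R_k^\pi\le\overline R_k\quad\text{for all }\pi\in\Pi_k,
\end{equation}
and let $\Phi_k(x):=\{r\in\reals:\underline R_k(x)\le r\le\overline R_k\}$.

The choice in \cite{CP2} is $\overline R_k=+\infty$. The choice in \cite{CP} is $\overline R_k=(N-k)\max d$, since a coherent measure leaves constants unchanged. It satisfies \eqref{eq:cap}: a coherent measure maps any $v\le a$, with $a$ constant, to a number at most $a$, so each level of \eqref{eq:nest} raises the bound by at most $\max d$.

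\subsection{Dynamic programming recursion}
Fix $k<N$ and $x\in S$. For $u\in U(x)$ and $v\in\reals^S$, write
\begin{align*}
\cC_u(v)&:=c(x,u)+\sum_{y\in S}Q(y|x,u)\,v(y),\\
\cD_u(v)&:=d(x,u)+\sigma_k\bigl(v,x,Q(\cdot|x,u)\bigr).
\end{align*}
By \eqref{eq:split}, a policy from $x$ is a pair $(u,\pi)\in U(x)\times\Pi_{k+1}$. Its cost is $\cC_u(J_{k+1}^\pi)$, by conditioning on the next state, and its risk is $\cD_u(R_{k+1}^\pi)$, by \eqref{eq:nest} and \eqref{eq:markov}. So definition \eqref{eq:V} reads
\begin{equation}\label{eq:V2}
V_k(x,r)=\min_{u,\pi}\bigl\{\cC_u(J_{k+1}^\pi):\cD_u(R_{k+1}^\pi)\le r\bigr\}.
\end{equation}
The Bellman operator of \cite{CP} is
\begin{equation}\label{eq:T}
T_k[V_{k+1}](x,r):=\!\inf_{(u,r')\in F_k(x,r)}\!\cC_u\bigl(V_{k+1}(\cdot,r'(\cdot))\bigr),
\end{equation}
where
\begin{multline*}
F_k(x,r):=\bigl\{(u,r')\in U(x)\times\reals^S:\ \cD_u(r')\le r,\\
r'(y)\in\Phi_{k+1}(y)\text{ for all }y\in S\bigr\}.
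\end{multline*}

\begin{theorem}[Bellman's equation]\label{thm:main}
In the finite model above, suppose that each $\sigma_k$ is monotone and that \eqref{eq:cap} holds. Then for all $k\in\{0,\dots,N-1\}$, $x\in S$ and $r\in\reals$, the value functions \eqref{eq:V} satisfy
\[
V_k(x,r)=T_k[V_{k+1}](x,r).
\]
Moreover, $F_k(x,r)$ is nonempty exactly when $r\ge\underline R_k(x)$, and the infimum in \eqref{eq:T} is then attained.
\end{theorem}

\begin{proof}
Consider the following problem in the variables $(u,\pi,r')\in U(x)\times\Pi_{k+1}\times\reals^S$:
\begin{equation}\label{eq:joint}
\begin{aligned}
\min\quad&\cC_u(J_{k+1}^\pi)\\
\text{s.t.}\quad&R_{k+1}^\pi\le r'\le\overline R_{k+1},\quad \cD_u(r')\le r.
\end{aligned}
\end{equation}

\emph{Eliminate $r'$.} By \eqref{eq:cap}, the least $r'$ allowed by the first constraint is $R_{k+1}^\pi$. Since $\cD_u$ is monotone, $(u,\pi)$ is part of a feasible triple exactly when $\cD_u(R_{k+1}^\pi)\le r$. What remains is problem \eqref{eq:V2}.

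\emph{Eliminate $\pi$ instead.} By \eqref{eq:prod}, choosing $\pi$ with $R_{k+1}^\pi\le r'$ means choosing, independently for each $y\in S$, a feasible policy for the tail subproblem $(k+1,y,r'(y))$. Hence $(u,r')$ is part of a feasible triple exactly when it lies in $F_k(x,r)$, and the coordinates $J_{k+1}^\pi(y)$ can then reach their minima $V_{k+1}(y,r'(y))$ simultaneously. Since $\cC_u$ is monotone, what remains is problem \eqref{eq:T}.

Thus \eqref{eq:V2} and \eqref{eq:T} are feasible together and have the same value. When they are feasible, \eqref{eq:joint} has a minimizer $(u,\pi,r')$ because its objective takes finitely many values, and $(u,r')$ attains the infimum in \eqref{eq:T}.
\end{proof}

\begin{remark}[On the statement in \cite{CP}]\label{rem:conv}
The value function written down in \cite{CP}, call it $V_k^\circ$, equals $V_k$ for $r\le\overline R_k$ but is set to $\overline C$ for $r>\overline R_k$. The operator reads its argument only on the sets $\Phi_{k+1}(y)$, so Theorem \ref{thm:main} gives
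\[
T_k[V_{k+1}^\circ]=T_k[V_{k+1}]=V_k .
\]
For every $r\le\overline R_k$, feasible or not, this is exactly the equation of \cite[Theorem IV.1]{CP}.

For $r>\overline R_k$ the right side is the unconstrained optimal cost, so the literal equation $V_k^\circ=T_k[V_{k+1}^\circ]$ is false unless that cost equals $\overline C$. For instance, take one state, one control, $N=1$, $c=d=0$ and $\overline C=1$. Then $V_0^\circ(x,1)=1$, while $F_0(x,1)=\{(u,0)\}$ and $T_0[V_1^\circ](x,1)=0$. The slip in \cite{CP} is the assertion that $F_k(x,r)$ is empty whenever $r\notin\Phi_k(x)$, which holds only below that interval. Definition \eqref{eq:V} is evidently the intended one: it makes $V_0$ the value of $\mathcal{OPT}$, and it agrees with the example in \cite{CP} and with \cite{CP2}.
\end{remark}

\begin{remark}[What has been removed]
The proof in \cite{CP} builds a truncated policy and an extended policy, and for each it checks feasibility and expands the cost. The second construction starts from a minimizer of \eqref{eq:T}, whose existence is assumed; a proof under semicontinuity conditions is deferred in \cite[Remark IV.2]{CP}. Infeasible thresholds call for a further argument by contradiction, which is omitted there. Here cost and risk are expanded once, in \eqref{eq:V2}, and the equation is obtained without selecting an optimizer of either side. Both attainment and the infeasible case are read off from \eqref{eq:joint}.
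\end{remark}

\section{Discussion}\label{sec:dis}
We recover the optimal policies of \cite{CP}, reduce the Bellman operator to a finite search, and show that monotonicity cannot be dropped.

\subsection{Construction of optimal policies}
For each feasible tail subproblem $(k,x,r)$ with $k<N$, choose any minimizer $(u^*,r^*)$ of \eqref{eq:T}. Define $\pi^{k,x,r}\in\Pi_k(x)$ by
\[
\pi^{k,x,r}:=\Bigl(u^*,\bigl(\pi^{k+1,y,r^*(y)}\bigr)_{y\in S}\Bigr),
\]
starting from the empty table at stage $N$. This policy applies $u^*$ and, on reaching $y$, continues with threshold $r^*(y)$. The next result is \cite[Theorem V.1]{CP} without its attainment hypothesis, and the induction is the one used there.

\begin{theorem}[Optimal policies]
Under the hypotheses of Theorem \ref{thm:main}, $\pi^{k,x,r}$ is optimal for the tail subproblem $(k,x,r)$ whenever $r\ge\underline R_k(x)$. In particular, $\pi^{0,x_0,r_0}$ solves $\mathcal{OPT}$ whenever that problem is feasible.
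\end{theorem}

\begin{proof}
The case $k=N$ is trivial. For $k<N$, write $\pi^{k,x,r}=(u^*,\pi)$. By backward induction, $R_{k+1}^\pi\le r^*$ and $J_{k+1}^\pi=V_{k+1}(\cdot,r^*(\cdot))$. So the policy has risk $\cD_{u^*}(R_{k+1}^\pi)\le\cD_{u^*}(r^*)\le r$ and cost $\cC_{u^*}(J_{k+1}^\pi)=T_k[V_{k+1}](x,r)=V_k(x,r)$.
\end{proof}

\subsection{Computational issues}
By \eqref{eq:V}, the restriction of $V_{k+1}(y,\cdot)$ to $\Phi_{k+1}(y)$ is a right-continuous step function with finitely many steps. Let $B_{k+1}(y)$ be the set of their left endpoints. Lowering $r'(y)$ to the left endpoint of its step leaves the objective of \eqref{eq:T} unchanged, and it preserves feasibility because $\cD_u$ is monotone. It therefore suffices to search the feasible pairs in the finite set
\[
U(x)\times\prod_{y\in S}B_{k+1}(y).
\]
This set can be exponentially large, and we make no claim of efficiency. Finite sets of attainable values are used similarly in \cite{McM}; for approximation schemes see \cite{McM,CP3}.

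\subsection{Two-state example}
Let $S=\{0,1\}$ and $N=2$, with a single control $u$ and all transition probabilities equal to $1/2$. Take $c=0$, $d(x,u)=x$, $\overline C=1$ and $\overline R_k=+\infty$. At both stages use the first-order mean-semideviation with weight $\lambda$, which here is
\[
\sigma(v)=\tfrac12\bigl(v(0)+v(1)\bigr)+\tfrac{\lambda}{4}\,\bigl|v(1)-v(0)\bigr|.
\]
The only policy has $R_1=(0,1)$ and $R_0(0)=1/2+\lambda/4$. Thus $V_0(0,r)=0$ if $r\ge1/2+\lambda/4$, and $V_0(0,r)=1$ otherwise. On the other side, $T_0[V_1](0,r)=0$ if some $r'\ge(0,1)$ has $\sigma(r')\le r$, and $T_0[V_1](0,r)=1$ otherwise.

For $\lambda\in[0,1]$ the map $\sigma$ is monotone, the best choice is $r'=(0,1)$, and the two sides agree. For $\lambda=4$ monotonicity fails, since $\sigma((1,1))=1<3/2=\sigma((0,1))$. Then $T_0[V_1](0,1)=0$ although $V_0(0,1)=1$. So Theorem \ref{thm:main} is false without monotonicity.

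\section{Conclusions}\label{sec:conc}
For finite models with deterministic history-dependent policies and monotone Markov risk measures, the two sides of the risk-constrained Bellman equation come from eliminating different variables in problem \eqref{eq:joint}. Monotonicity of the risk eliminates the thresholds, the product structure of the policy set eliminates the continuation, and finiteness supplies a minimizer. We have not treated general state spaces, where choosing a continuation for each state raises questions of measurability, nor Markov policies, for which the product structure \eqref{eq:prod} can fail (see \cite{FKNR} for this phenomenon with expected costs).

\begin{thebibliography}{99}

\bibitem{Altman}
E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem{Rus}
A.~Ruszczy\'nski, ``Risk-averse dynamic programming for Markov decision processes,'' \emph{Mathematical Programming}, vol.~125, pp.~235--261, 2010.

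\bibitem{CP}
Y.-L.~Chow and M.~Pavone, ``Stochastic optimal control with dynamic, time-consistent risk constraints,'' in \emph{Proc.\ American Control Conference}, 2013; arXiv:1511.06980.

\bibitem{CB}
R.~C.~Chen and G.~L.~Blankenship, ``Dynamic programming equations for discounted constrained stochastic control,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, pp.~699--709, 2004.

\bibitem{CF}
R.~C.~Chen and E.~A.~Feinberg, ``Non-randomized policies for constrained Markov decision processes,'' \emph{Mathematical Methods of Operations Research}, vol.~66, pp.~165--179, 2007.

\bibitem{CP2}
Y.-L.~Chow and M.~Pavone, ``A time consistent formulation of risk constrained stochastic optimal control,'' arXiv:1503.07461, 2015.

\bibitem{CCD}
P.~Carpentier, J.-P.~Chancelier, and M.~De~Lara, ``Time consistency for multistage stochastic optimization problems under constraints in expectation,'' arXiv:2208.13522, 2022.

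\bibitem{McM}
J.~McMahan, ``Deterministic policies for constrained reinforcement learning in polynomial time,'' arXiv:2405.14183, 2024.

\bibitem{KR}
G.~Kov\'a\v{c}ov\'a and B.~Rudloff, ``Time consistency of the mean-risk problem,'' \emph{Operations Research}, vol.~69, 2021; arXiv:1806.10981.

\bibitem{FKNR}
Z.~Feinstein, G.~Kov\'a\v{c}ov\'a, A.~Neufeld, and B.~Rudloff, ``Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective,'' arXiv:2611.12663, 2026.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Den}
E.~V.~Denardo, ``Contraction mappings in the theory underlying dynamic programming,'' \emph{SIAM Review}, vol.~9, pp.~165--177, 1967.

\bibitem{CP3}
Y.-L.~Chow and M.~Pavone, ``A uniform-grid discretization algorithm for stochastic control with risk constraints,'' arXiv:1501.02024, 2015.

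\end{thebibliography}
\end{document}
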